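\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{Scaling limits of the projected scheme for the quantile hedging problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the fully discrete scheme of B\'en\'ezet, Nefzaoui-Blanchard and Pulido for quantile hedging in a complete linear Brownian market. The probability process makes Gaussian steps on a grid of mesh $h$, with volatility at most $M$, and is projected onto $[0,1]$ and absorbed when it exits. We ask what this scheme computes when it is minimised over all grid-adapted controls, so that the projection is exploited to the full.

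We answer this for every nonnegative square-integrable discounted claim, approximated in $L^1$ on the grid, and every success level $p\in(0,1)$. If $M\to\infty$ and the price is positive, the scheme converges to the price if and only if $M\sqrt h\to0$. If $M\sqrt h\to\infty$, it converges to exactly \emph{half} the price. At the critical scale it converges to the value of a new problem with a nonlocal boundary condition, given by a fixed point of a family of optimal stopping problems.

The state-dependent control bound designed to mitigate the bias has the same consistency threshold, for every fixed value of its safety parameter $\eta$. When $M\to\infty$ and $M\sqrt h\to0$, the largest martingale defect is equivalent to $\sqrt{2/\pi}\,pM\sqrt h$. The state-dependent bound keeps this order and multiplies the constant by a factor equivalent to $e^{-1/(2\eta^2)}$ as $\eta\to0$.
\end{abstract}

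\tableofcontents

\section{Introduction}

The quantile hedging price of a claim is the least capital from which the claim can be covered with a given probability $p$ \cite{FL}. In a complete linear Brownian market, it is the value of a control problem for an auxiliary martingale \cite{BET}:
\begin{equation}\label{eq:qh}
v(p)=\inf\Big\{\E[FP_T]\;:\;P=p+\int_0^\cdot\alpha_t^\top dW_t\ \text{ stays in }[0,1]\Big\}.
\end{equation}
Here $F=Z_Tg(X_T)$ is the payoff multiplied by the pricing kernel.

The control in \eqref{eq:qh} is unbounded and the state is constrained, and a numerical method has to deal with both features. A convergent PDE scheme is given in \cite{BCR}. B\'en\'ezet, Nefzaoui-Blanchard and Pulido \cite{BNP}, building on \cite{Krylov,JPR}, prove error bounds for controls that are bounded by $M$, piecewise constant on a grid of mesh $h$, and switched off at the exact time at which $P$ reaches $\{0,1\}$.

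The scheme that they implement is a different one. It looks for exits at grid times only, and then projects $P$ onto $[0,1]$. They point out that $P$ is no longer a martingale and that the optimiser can profit from this. In the toy problem $F=1$ they bound the profit by $M\sqrt{2h\log(2N)}$, where $N$ is the number of steps \cite[Proposition~4.1]{BNP}. To reduce it, they also ask that the standard deviation of each step be at most $\eta$ times the distance from $P$ to $\{0,1\}$. Their convergence result for the projected scheme is limited to the toy problem and to bounds with $M\sqrt{h\log N}\to0$.

\medskip\noindent
In this work we ask what the projected scheme computes, for a general claim, as the control bound is relaxed. The question is natural because $M$ is an artefact of the approximation, which one would like to take as large as possible. We study the infimum $V_N(p)$ over all grid-adapted controls, which is the target of the neural parametrisation of \cite{BNP}. We assume only that $F\ge0$ is square-integrable and that its discretisation converges in $L^1$, and we fix $p\in(0,1)$.

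Our main result, Theorem~\ref{thm:limit}, concerns the plain bound $|\alpha|\le M$. If $M\sqrt h\to\rho\in(0,\infty]$, then $V_N(p)$ converges to a limit $v^\rho(p)$, which we identify. With $\xi$ standard normal, it satisfies
\[
v(\theta p)\le v^\rho(p)\le\theta\,v(p),\qquad\theta=\frac1{1+\E[\rho|\xi|\wedge1]},
\qquad\text{and}\qquad v^\infty(p)=\tfrac12\,v(p).
\]
In particular, without a control bound the scheme returns half the price in the limit, whatever the market and the claim. As $\rho\to0$ it is the lower bound that is exact to first order, at least in Black--Scholes models and when $F$ has no atom at its $p$-quantile (Theorem~\ref{thm:expansion}). Small steps thus act as a reduction of the success level, and large steps as a discount on the price.

Two further results cover the state-dependent bound. If $\min(M,\eta/\sqrt h)\to\infty$ and $v(p)>0$, the scheme is consistent if and only if $\min(M\sqrt h,\eta)\to0$ (Theorem~\ref{thm:threshold}). If $M\to\infty$ and $M\sqrt h\to0$, the bias of the toy problem is equivalent to $\sqrt{2/\pi}\,pM\sqrt h$ under the plain bound. A fixed $\eta$ changes only the constant, by a factor equivalent to $e^{-1/(2\eta^2)}$ as $\eta\to0$ (Theorem~\ref{thm:toy}).

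The mechanism is as follows. The controller brings $P$ just below $1$ by small steps, and then makes one step of the largest size allowed. Half of the time the step is upwards and the projection erases it at no cost. Otherwise $P$ falls, and the controller starts again. In the limit, the Dirichlet condition at $p=1$ turns into a nonlocal condition. Since it now pays to reach the boundary early, the Fenchel transform of the value, which is a European put on $F$ in the original problem, becomes an American put on the unknown boundary value. The key inequality, Lemma~\ref{lem:step}, shows that no other use of the projection does better.

\medskip\noindent
The overshoot of an \emph{uncontrolled} walk is a classical subject \cite{Lorden,Siegmund}. It leads to the boundary shift of $0.5826\ldots$ standard deviations used in \cite{BGK,GM}; here the step sizes are chosen by an optimiser, and $\sqrt{2/\pi}=0.7978\ldots$ appears instead. Stencils that overstep the boundary are also a known source of error in semi-Lagrangian schemes with bounded controls, where the remedy is to truncate them \cite{RR,CPS}. Those works restore consistency, whereas we identify the limit when it fails. Boundary conditions with jumps back into the domain go back to Feller \cite{Feller}. We borrow the Fenchel transform in $p$ from \cite{BET,BBC}, and the use of a multiplier for constrained stopping from \cite{Kennedy}.

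Two questions are left open. We give no rate for the convergence to $v^\rho$. For a fixed finite $\eta$ and $M\sqrt h\not\to0$, we prove that the scheme is inconsistent but do not identify its limit.

\medskip\noindent
Section~\ref{sec:problem} defines the scheme and gives its elementary properties. Section~\ref{sec:limits} contains the threshold and the limit theorem. Section~\ref{sec:toy} computes the bias in the toy problem. Two technical proofs are deferred to the appendix.

\section{The problem}\label{sec:problem}

Let $W$ be a $q$-dimensional Brownian motion on $[0,T]$ with augmented filtration $(\cF_t)$. We write $\E_t$ and $\bP_t$ for conditioning on $\cF_t$. For $N\ge1$, set $h=T/N$, $t_n=nh$ and $\Delta W_n=W_{t_{n+1}}-W_{t_n}$, and let $\cG_n$ be generated by $\Delta W_0,\dots,\Delta W_{n-1}$. The following assumption is in force throughout.

\begin{hyp}\label{h:F}
The claim $F\in L^2(\cF_T)$ is nonnegative. Its discretisation $F^N$ is $\cG_N$-measurable, and $e_N:=\E|F^N-F|\to0$.
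\end{hyp}

By strong convergence of the Euler scheme, this holds in the Lipschitz diffusion setting of \cite{BNP}. We write $F_t=\E_t[F]$, so that $F^*:=\sup_tF_t\in L^2$. If $Q$ is the left-continuous quantile function of $F$, martingale representation and the Neyman--Pearson lemma give
\begin{equation}\label{eq:v}
v(p)=\min_{0\le\Xi\le1,\ \E[\Xi]=p}\E[F\Xi]=\int_0^pQ(u)\,du=\sup_{r\ge0}\big(pr-\E[(r-F)^+]\big).
\end{equation}
The minimum is over $\cF_T$-measurable $\Xi$. It is attained at an indicator, because $\cF_T$ is atomless.

Let $M_N,\eta_N\in(0,\infty]$, let $\Pi$ be the projection onto $[0,1]$, and let $d(p)=p\wedge(1-p)$. The scheme of \cite[Section~4]{BNP} is
\[
P_0=p,\qquad P_{n+1}=\Pi\big(P_n+\alpha_n^\top\Delta W_n\big),\qquad V_N(p):=\inf_\alpha\E[F^NP_N].
\]
The control $\alpha_n\in\bR^q$ is $\cG_n$-measurable. It vanishes when $P_n\in\{0,1\}$, and otherwise satisfies
\[
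|\alpha_n|\le\min\big(M_N,\ \eta_N\,d(P_n)/\sqrt h\big).
\]
We speak of the \emph{fixed} bound if $\eta_N=\infty$ and of the \emph{adaptive} bound otherwise. We call $a_n:=|\alpha_n|\sqrt h$ the \emph{size} of the step. When only a size is prescribed, the step uses the first coordinate of $W$. Finally, we set
\[
\rho_N:=M_N\sqrt h,\qquad R_N:=\min\big(M_N,\eta_N/\sqrt h\big).
\]

\begin{remark}\label{rem:controls}
The value $V_N(p)$ is unchanged if $\alpha_n$ may be $\cF_{t_n}$-measurable. Indeed, the Brownian bridges between grid points are independent of $\cG_N$, freezing them produces a $(\cG_n)$-adapted control, and Fubini's theorem applies. We use this larger class from now on. Replacing $F^N$ by $F$ then changes each cost by at most $e_N$.

Restricting the controls to a neural class can only increase the value. Our lower bounds on $V_N$ therefore hold for every architecture. We make no claim that training finds the controls used for the upper bounds.
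\end{remark}

\subsection{Elementary properties}

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$, and let $H(x)=\E[(\xi-x)^+]$. We use the following classical facts, valid for $x\ge0$.
\begin{itemize}
\item[(G1)] The law of $\xi-x$ given $\xi\ge x$ is stochastically decreasing in $x$, because $\Phi$ is log-concave. In particular it is dominated by the law of $|\xi|$. Its mean $H(x)/\Phi(-x)$ decreases from $\sqrt{2/\pi}$ and is at most $1/x$.
\item[(G2)] $H$ is decreasing, $1$-Lipschitz and log-concave, and $\int_0^\infty H=1/4$. The function $xH(x)$ decreases on $[1,\infty)$, and $x^2H(x)\sim\varphi(x)$ as $x\to\infty$.
\item[(G3)] $\E[(y+a\xi)^+]=y^++aH(|y|/a)$ for $y\in\bR$ and $a>0$.
\end{itemize}
For $\rho\in(0,\infty]$, let $\nu_\rho$ be the law of $(1-\rho|\xi|)^+$, with $\nu_\infty=\delta_0$. The map $\rho\mapsto\nu_\rho$ is continuous in total variation on $(0,\infty]$. We set
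\[
m(\rho):=\E[\rho|\xi|\wedge1]=1-\int y\,\nu_\rho(dy),\qquad\theta(\rho):=\frac1{1+m(\rho)}.
\]

The next lemma compares an arbitrary projected step with a martingale step. Per unit probability of absorption at $1$, the gain is at most that of a step of maximal size made from just below $1$.

\begin{lem}[One step]\label{lem:step}
Let $U$ be convex and nondecreasing on $(-\infty,1]$, with $U=0$ on $(-\infty,0]$, and set $G(z)=U(1)-U(1-z)$ for $z\ge0$. Let $p\in(0,1)$ and $D=1-p$. For $\zeta\in\bR$, let $\hat\zeta$ be its truncation to $[-D,D]$.
\begin{enumerate}
\item For every $\zeta$, we have $U(\Pi(p+\zeta))\ge U(p+\hat\zeta)-G(|\zeta|-D)\1_{\{\zeta\le-D\}}$.
\item If $\zeta=a\xi$ with $a$ finite and $0\le a\le\rho$, then $\E[\hat\zeta]=0$ and
\[
\E\big[G(|\zeta|-D)\1_{\{\zeta\le-D\}}\big]\le\bP(\zeta\ge D)\Big(U(1)-\int U\,d\nu_\rho\Big).
\]
\end{enumerate}
\end{lem}

\begin{proof}
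1. We have $U(\Pi(z))=U(z\wedge1)$, so there is equality when $\zeta>-D$. If $\zeta=-D-z$ with $z\ge0$, convexity gives $U(p-D)-U(p-D-z)\le G(z)$.

2. The first claim follows from symmetry. By (G1), given $\zeta\le-D$, the variable $|\zeta|-D$ is stochastically dominated by $a|\xi|$. Since $G$ is nondecreasing, the left-hand side is at most $\bP(\zeta\le-D)\,\E[G(a|\xi|)]$. Finally, $\E[G(a|\xi|)]\le U(1)-\int U\,d\nu_\rho$.
\end{proof}

\begin{proposition}\label{prop:apriori}
Let $p\in(0,1)$. If all the steps of a control have size at most $\rho\in(0,\infty]$, then
\[
\E[P_N]\ge\theta(\rho)\,p\qquad\text{and}\qquad\E[F^NP_N]\ge v\big(\theta(\rho)p\big)-e_N.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:step} with $U(z)=z^+$, the process $P_n+m(\rho)\1_{\{P_n=1\}}$ is a submartingale. Hence $p\le(1+m(\rho))\E[P_N]$. By \eqref{eq:v}, $\E[FP_N]\ge v(\E[P_N])$, and $v$ is nondecreasing.
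\end{proof}

In the other direction, the scheme can follow any Brownian martingale away from the boundary.

\begin{lem}[Tracking]\label{lem:track}
Suppose that $R_N\to\infty$, and let $\Gamma$ be a bounded martingale.
\begin{enumerate}
\item If $t_{n_N}\to t$, there are $\cF_{t_n}$-measurable $\alpha_n^N$ with $|\alpha_n^N|\le\sqrt{R_N}$ such that
\[
\max_{n_N\le n\le N}\Big|\sum_{j=n_N}^{n-1}(\alpha_j^N)^\top\Delta W_j-(\Gamma_{t_n}-\Gamma_t)\Big|\longrightarrow0\quad\text{in probability}.
\]
\item If $\Gamma_0=p$ and $\eps\le\Gamma\le1-\eps$ for some $\eps>0$, there are admissible controls such that $\max_n|P_n-\Gamma_{t_n}|\to0$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
1. Write $\Gamma=\Gamma_0+\int\alpha^\top dW$. Bounded continuous adapted processes are dense among square-integrable integrands. Each of them is the limit in $L^2(dt\otimes d\bP)$ of its left-point discretisations. A diagonal sequence, Doob's inequality and the continuity of $\Gamma$ give the claim.

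2. Take $n_N=0$. Use $\alpha_n^N$ when it is admissible, and $0$ otherwise. For large $N$ it is admissible whenever $d(P_n)\ge\eps/2$. By induction, on the event that the maximum in item~1 is below $\eps/2$, it is always used and no projection occurs.
\end{proof}

\section{Limits of the projected scheme}\label{sec:limits}

\subsection{The consistency threshold}

We first treat both bounds together. Near $1$, steps of size $\eta(1-P_n)$ multiply the expected distance to $1$ by a constant larger than one. This is enough to destroy consistency.

\begin{theorem}\label{thm:threshold}
Let Assumption~\ref{h:F} hold and suppose that $R_N\to\infty$. Let $p\in(0,1)$ satisfy $v(p)>0$. Then $V_N(p)\to v(p)$ if and only if $\min(M_N\sqrt h,\eta_N)\to0$.
\end{theorem}

\begin{proof}
Let $\Xi$ be optimal in \eqref{eq:v}. Applying Lemma~\ref{lem:track} with $\Gamma_T=(1-\eps)\Xi+\eps p$ and letting $\eps\to0$ gives $\limsup V_N(p)\le v(p)$. All steps have size at most $\min(\rho_N,\eta_N)$. If this tends to $0$, Proposition~\ref{prop:apriori} gives $\liminf V_N(p)\ge v(p)$.

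Otherwise, $\min(\rho_N,\eta_N)\ge\eta_0$ along a subsequence, for some $\eta_0\in(0,1]$. Write $D_n=1-P_n$. Consider the admissible rule that makes a step of size $\eta_0D_n$ if $D_n\le1/2$, and no step otherwise. Let $\Psi_k(D)$ be the expected distance to $1$ after $k$ applications of this rule, starting at distance $D$. With $S_j=\prod_{i\le j}(1+\eta_0\xi_i)^+$ for independent standard normal $\xi_i$, we have
\[
\Psi_k(D)\ge D\,\E\big[S_k\1_{\{D\max_{0\le j\le k}S_j\le1/2\}}\big],\qquad\E[S_k]=\big(1+\eta_0H(1/\eta_0)\big)^k.
\]
Fix $K>p\,v'(p+)/v(p)$. We can then choose $k$ and $D_*>0$ such that $\Psi_k(D)\ge KD$ for all $D\le D_*$.

Let $0<\delta<D_*\wedge(1-p)$ and let $\eps>0$ be small. Set $p'=(p-\eps)/(1-\delta-\eps)$, and choose an event $A$ with $\bP(A)=p'$ and $\E[F\1_A]=v(p')$. Up to step $N-k$, track the martingale with terminal value $\eps+(1-\delta-\eps)\1_A$. Then apply the rule. In probability, $P_{N-k}$ tends to $1-\delta$ on $A$ and to $\eps$ outside $A$. Also $F_{t_{N-k}}\to F$ in $L^1$. Along the subsequence,
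\[
\limsup\E[FP_N]=\limsup\E\big[F_{t_{N-k}}\big(1-\Psi_k(D_{N-k})\big)\big]\le(1-K\delta)\,v(p')+\eps\,\E[F].
\]
Letting $\eps\to0$ gives $\liminf V_N(p)\le(1-K\delta)\,v(p/(1-\delta))$. The right derivative of this bound at $\delta=0$ is $p\,v'(p+)-Kv(p)<0$. Hence $\liminf V_N(p)<v(p)$.
\end{proof}

\begin{remark}
The threshold is caused by the asymmetry of the projection. Suppose that the increment $\alpha_n^\top\Delta W_n$ is instead truncated to $[-d(P_n),d(P_n)]$, in the spirit of \cite{RR,CPS}. Then $P$ is a martingale and the value is at least $v(p)-e_N$. The controls of Lemma~\ref{lem:track} meet no truncation, with probability tending to one. This variant is therefore consistent whenever $R_N\to\infty$.
\end{remark}

\subsection{The limit problem}

Fix $\rho\in(0,\infty]$, and write $m=m(\rho)$ and $\theta=\theta(\rho)$. We look for a process $c$ that represents the value of the scheme when $P$ is just below $1$. Let $\cS$ be the set of continuous submartingales $c$ with $0\le c_t\le F_t$ on $[0,T]$. For $c\in\cS$, $r\ge0$ and $p\le1$, define
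\begin{equation}\label{eq:U}
\Lambda_t^c(r):=\operatorname*{ess\,sup}_{t\le\tau\le T}\E_t\big[(r-c_\tau)^+\big],\qquad U_t^c(p):=\sup_{r\ge0}\big(pr-\Lambda_t^c(r)\big),
\end{equation}
where $\tau$ runs over stopping times. One can read $U_t^c(p)$ as the least cost of reaching the boundary with probability $p$, if reaching it at time $\tau$ costs $c_\tau$. The next two lemmas are proved in the appendix.

\begin{lem}\label{lem:reg}
Let $c\in\cS$. The field $U^c$ has a version that is jointly continuous in $(t,p)$. It is convex and nondecreasing in $p$, it vanishes for $p\le0$, and $U_t^c(1)=c_t$. For each $p$, the process $U^c(p)$ is a submartingale.
\end{lem}

\begin{lem}\label{lem:dual}
Let $c\in\cS$, $t<T$, $p\in[0,1]$ and $\delta>0$. There is a stopping time $\tau$, with finitely many values in $(t,T)\cup\{\infty\}$, such that
\[
\E\big|\bP_t(\tau<\infty)-p\big|\le\delta,\qquad\E\Big[\big(\E_t[c_\tau\1_{\{\tau<\infty\}}]-U_t^c(p)\big)^+\Big]\le\delta.
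\]
\end{lem}

For the martingale $c=(F_t)$, we have $\Lambda_t^c(r)=\E_t[(r-F)^+]$. The field $U^c$ is then the conditional quantile hedging price $v_t(p):=\int_0^pQ_t(u)\,du$, where $Q_t$ is the conditional quantile function of $F$.

A step of size $\rho$ from just below $1$ is absorbed at $1$ with probability $1/2$. Otherwise it lands according to $\nu_\rho$. This leads to the operator
\[
(\cT c)_t:=\frac12F_t+\frac12\int U_t^c\,d\nu_\rho.
\]

\begin{proposition}\label{prop:fixed}
The map $\cT$ has a unique fixed point $c$ in $\cS$. Write $U=U^c$.
\begin{enumerate}
\item If $c^0=(F_t)$ and $c^{k+1}=\cT c^k$, then $|U_0^{c^k}(p)-U_0(p)|\le2^{-k}\E[F]$.
\item Almost surely, for all $t\in[0,T]$ and $p\in[0,1]$, with the convention $0^0=1$,
\begin{equation}\label{eq:sandwich}
v_t(\theta p)\le\underline v_t(p):=\sum_{k\ge0}2^{-k-1}v_t\big((1-m)^kp\big)\le U_t(p)\le\theta\,v_t(p).
\end{equation}
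\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:reg}, $\cT$ maps $\cS$ into itself. Let $\|c\|=\sup_\tau\E|c_\tau|$, the supremum being over stopping times. We have $\lambda\,\bP(\sup_t|c_t|\ge\lambda)\le\|c\|$, so a Cauchy sequence in $\cS$ converges uniformly in probability. It is dominated by $F^*$, and hence $\cS$ is complete.

Let $S$ be the Snell envelope of $|c-c'|$, for $c,c'\in\cS$. By \eqref{eq:U}, $|U_t^c(p)-U_t^{c'}(p)|\le S_t$ for all $t$ and $p$. Since $\E[S_\tau]\le S_0=\|c-c'\|$, the map $\cT$ is a contraction with constant $1/2$. This gives the fixed point and item~1.

For the upper bound in \eqref{eq:sandwich}, convexity gives $U_t(y)\le yc_t$ on $[0,1]$. Thus $2c_t\le F_t+(1-m)c_t$, that is, $c_t\le\theta F_t$. The map $c\mapsto U^c$ is nondecreasing and positively homogeneous, so $U_t\le\theta v_t$.

For the lower bound, let $\tau\ge t$ be a stopping time and let $\Xi\in[0,1]$ be $\cF_\tau$-measurable. Taking conditional expectations in $v_\tau(\Xi)\ge r\Xi-\E_\tau[(r-F)^+]$ and maximising over $r$ gives $\E_t[v_\tau(\Xi)]\ge v_t(\E_t[\Xi])$. The same inequality follows for $\underline v$. Now suppose that $c'\in\cS$ satisfies $c'\ge\underline v(1)$. With $A=\{c'_\tau<r\}$,
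\[
\E_t[(r-c'_\tau)^+]\le r\,\bP_t(A)-\E_t[\underline v_\tau(\1_A)]\le\sup_{p\in[0,1]}\big(pr-\underline v_t(p)\big).
\]
The function $\underline v_t$ is continuous, convex and nondecreasing, so biconjugation gives $U^{c'}\ge\underline v$. By Jensen's inequality,
\[
(\cT c')_t\ge\tfrac12v_t(1)+\tfrac12\underline v_t(1-m)=\underline v_t(1).
\]
Since $c^0\ge\underline v(1)$, we obtain $c^k\ge\underline v(1)$ for all $k$. Hence $c\ge\underline v(1)$ and $U\ge\underline v$. The first inequality in \eqref{eq:sandwich} is Jensen's, because $\sum_k2^{-k-1}(1-m)^k=\theta$.
\end{proof}

We set $v^\rho(p):=U_0(p)$. Since $c_t=U_t(1)$, the fixed-point equation is the nonlocal boundary condition
\begin{equation}\label{eq:bc}
F_t-U_t(1)=U_t(1)-\int U_t\,d\nu_\rho.
\end{equation}
It takes the place of the condition $v_t(1)=F_t$ of the original problem.

\subsection{Convergence under the fixed bound}

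In this subsection, $\eta_N=\infty$ and $\rho_N\to\rho\in(0,\infty]$. In particular $R_N=M_N\to\infty$.

\begin{proposition}[Lower bound]\label{prop:lower}
For $p\in(0,1)$, we have $\liminf_NV_N(p)\ge v^\rho(p)$.
\end{proposition}

\begin{proof}
We write $U_n$, $c_n$ and $F_n$ for the values at time $t_n$, and set $G_n(z)=U_n(1)-U_n(1-z)$. Let $\eps_N$ be the total variation distance between $\nu_{\rho_N}$ and $\nu_\rho$, and let
\[
\omega_N:=\max_{n<N}\Big(|F_{n+1}-F_n|+\sup_{y\le1}|U_{n+1}(y)-U_n(y)|\Big)\le2F^*.
\]
Then $\eps_N\to0$, and $\omega_N\to0$ in $L^2$ by Lemma~\ref{lem:reg}.

Fix a control and set $\Theta_n=U_n(P_n)+(F_n-c_n)\1_{\{P_n=1\}}$. We have $\Theta_0=v^\rho(p)$ and $\Theta_N\le FP_N$. After absorption, $\Theta$ equals $F_n$ or $0$, so it is a martingale.

On $\{0<P_n<1\}$, let $\zeta_n=\alpha_n^\top\Delta W_n$, $D_n=1-P_n$ and $A_n^\pm=\{\pm\zeta_n\ge D_n\}$. We apply Lemma~\ref{lem:step}(1) to $U_{n+1}$, and then replace $n+1$ by $n$ in the boundary terms:
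\[
\Theta_{n+1}\ge U_{n+1}(P_n+\hat\zeta_n)+(F_n-c_n)\1_{A_n^+}-G_n(|\zeta_n|-D_n)\1_{A_n^-}-2\omega_N\1_{A_n^+\cup A_n^-}.
\]
For each $r\ge0$, the process $\Lambda^c(r)$ is a supermartingale, and $\E_{t_n}[\hat\zeta_n]=0$. Therefore
\[
\E_{t_n}\big[U_{n+1}(P_n+\hat\zeta_n)\big]\ge\sup_{r\ge0}\big(rP_n-\Lambda_{t_n}^c(r)\big)=U_n(P_n).
\]
By Lemma~\ref{lem:step}(2) and \eqref{eq:bc}, the next two terms have a total conditional expectation of at least $-\eps_NF_n\bP_{t_n}(A_n^+)$. At most one of the events $A_n^+$ occurs. Summing over $n$, we get
\[
\E[FP_N]\ge v^\rho(p)-\eps_N\E[F^*]-2\,\E[\omega_NK_N],\qquad K_N:=\sum_{n<N}\1_{\{0<P_n<1\}}\1_{A_n^+\cup A_n^-}.
\]
By symmetry, each step counted by $K_N$ is absorbed at $1$ with conditional probability $1/2$. Hence $\bP(K_N>k)\le2^{-k}$ and $\E[K_N^2]\le6$, for every control. The Cauchy--Schwarz inequality concludes.
\end{proof}

For the upper bound, we realise the iterates $c^k$ one after the other. Let $w_t(p)$ be an adapted field, continuous on $[0,T]\times[0,1]$ and dominated by an integrable variable. We call $w$ \emph{attainable} if the following holds. Whenever $t_{n_N}\to t<T$ and $\pi_N$ is $\cF_{t_{n_N}}$-measurable with values in $(0,1)$, the scheme started from $\pi_N$ at step $n_N$ can be controlled so that
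\[
\E_{t_{n_N}}[FP_N]\le w_t(\pi_N)+o(1).
\]
Here and in the next proof, $o(1)$ denotes a variable that tends to $0$ in $L^1$. For $c\in\cS$, we set $w_t^c(p):=c_t+(1-p)F_t/\rho$, with $1/\infty=0$.

\begin{lem}\label{lem:attain}
Let $c\in\cS$.
\begin{enumerate}
\item If $w^c$ is attainable, so is $U^c$.
\item If $U^c$ is attainable, so is $w^{\cT c}$.
\end{enumerate}
\end{lem}

\begin{proof}
1. Fix $\eps\in(0,1/4)$ and set $Y_\eps=U_t^c(1)-U_t^c(1-2\eps)+2\eps(1+1/\rho)F_t$. Then $\E[Y_\eps]\to0$ as $\eps\to0$. By a diagonal argument, it suffices to find controls that make
\begin{equation}\label{eq:excess}
\limsup_N\E\Big[\big(\E_{t_{n_N}}[FP_N]-U_t^c(\pi_N)-Y_\eps\big)^+\Big]
\end{equation}
arbitrarily small. Controls can be pasted along a finite $\cF_{t_{n_N}}$-measurable partition, so we may treat finitely many ranges of $\pi_N$ separately. If $\pi_N<\eps$, we use the null control. If $\pi_N>1-\eps$, we use the attainability of $w^c$ and the identity $c_t=U_t^c(1)$. In both cases \eqref{eq:excess} vanishes. Covering $[\eps,1-\eps]$ by finitely many intervals, we may thus assume that
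\[
|\pi_N-\eps-(1-2\eps)p|\le\eps/4\qquad\text{for a fixed }p\in[0,1].
\]

Let $\tau$ be given by Lemma~\ref{lem:dual} for some $\delta>0$, and set $\Gamma_u=\eps+(1-2\eps)\bP_u(\tau<\infty)$. Take $\alpha^N$ from Lemma~\ref{lem:track}(1), and let $\tilde P_n=\pi_N+\sum_{j=n_N}^{n-1}(\alpha_j^N)^\top\Delta W_j$. Since $|\pi_N-\Gamma_t|\le\eps/4+|\bP_t(\tau<\infty)-p|$, the event
\[
E_N:=\Big\{\max_{n\ge n_N}|\tilde P_n-\Gamma_{t_n}|\ge\eps\Big\}\qquad\text{satisfies}\qquad\limsup_N\bP(E_N)\le2\delta/\eps.
\]
We use $\alpha^N$ until absorption, with one exception. For each finite value $s$ of $\tau$, let $t_n$ be the first grid time with $t_n\ge s$. On $\{\tau=s,\ 1-2\eps<P_n<1\}$, we switch at step $n$ to the control given by the attainability of $w^c$ at time $s$. On this event, the conditional cost is at most $c_s+2\eps F_s/\rho+o(1)$.

Outside $E_N$, the process $\tilde P$ stays in $(0,1)$. There, the switch takes place if $\tau<\infty$, and $P_N<2\eps$ if $\tau=\infty$. Hence
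\[
\E_{t_{n_N}}[FP_N]\le\E_t[c_\tau\1_{\{\tau<\infty\}}]+2\eps(1+1/\rho)F_t+\E_{t_{n_N}}[F\1_{E_N}]+o(1).
\]
As $|\pi_N-p|\le2\eps$, convexity gives $U_t^c(p)\le U_t^c(\pi_N)+U_t^c(1)-U_t^c(1-2\eps)$. So \eqref{eq:excess} is at most $\delta+\|F\|_{L^2}\sqrt{2\delta/\eps}$, and $\delta$ is arbitrary.

2. Let $\bar U_u(z)=U_u^c(z)$ for $z<1$ and $\bar U_u(z)=F_u$ for $z\ge1$. Make one step of size $a_N=\rho_N\wedge N$. It can be written $a_N\xi$, with $\xi$ independent of $\cF_{t_{n_N}}$, and $a_N\to\rho$. If the process is not absorbed, use the attainability of $U^c$ from step $n_N+1$. By uniform continuity of $\bar U$ in time,
\[
\E_{t_{n_N}}[FP_N]\le\int\bar U_t(\pi_N+a_Nx)\,\varphi(x)\,dx+o(1).
\]
We have $0\le\bar U_t\le F_t$. The normal laws with variance $a_N^2$ and means $\pi_N$ and $1$ are at total variation distance at most $(1-\pi_N)/a_N$. The integral is therefore at most
\[
\frac12F_t+\frac12\int U_t^c\,d\nu_{a_N}+\frac{1-\pi_N}{a_N}F_t=w_t^{\cT c}(\pi_N)+o(1).\qedhere
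\]
\end{proof}

\begin{theorem}[Scaling limit]\label{thm:limit}
Let Assumption~\ref{h:F} hold. Suppose that $\eta_N=\infty$ and $M_N\sqrt h\to\rho\in(0,\infty]$. Then, for every $p\in(0,1)$,
\[
\lim_{N\to\infty}V_N(p)=v^\rho(p)=\sup_{r\ge0}\Big(pr-\sup_{\tau\le T}\E\big[(r-c_\tau)^+\big]\Big),
\]
where $c$ is the fixed point of Proposition~\ref{prop:fixed}. Moreover $v(\theta p)\le v^\rho(p)\le\theta\,v(p)$. If $M_N\sqrt h\to\infty$, and in particular if the controls are unbounded, then
\[
\lim_{N\to\infty}V_N(p)=\tfrac12\,v(p).
\]
\end{theorem}

\begin{proof}
The field $w^{c^0}\ge F_t$ is attainable, since $P_N\le1$. By Lemma~\ref{lem:attain}, every $U^{c^k}$ is attainable. Taking $n_N=0$ and $\pi_N=p$, and recalling Remark~\ref{rem:controls}, we get $\limsup V_N(p)\le U_0^{c^k}(p)$ for all $k$. Propositions~\ref{prop:fixed} and~\ref{prop:lower} give the limit and its bounds. If $\rho=\infty$, then $m=1$ and $\theta=1/2$. The two bounds $\underline v_0(p)$ and $\theta v(p)$ in \eqref{eq:sandwich} are then both equal to $v(p)/2$.
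\end{proof}

\subsection{Expansion for small steps}

The bounds $v(\theta p)$ and $\theta v(p)$ already differ at first order in $\rho$, unless $v$ is linear on $[0,p]$. We now decide between them when $F$ is a continuous function of $W_T$. This covers Black--Scholes models with Lipschitz payoffs, and in particular the Black--Scholes put of \cite{BNP} for every $p\in(\bP(F=0),1)$.

\begin{theorem}\label{thm:expansion}
Let $F=f(W_T)$, where $f$ is continuous and $0\le f(x)\le Ce^{C|x|}$. Let $p\in(0,1)$ satisfy $\bP(F=Q(p))=0$. Then $v$ is differentiable at $p$ and, as $\rho\to0$,
\[
v^\rho(p)=v(p)-\sqrt{2/\pi}\,\rho\,p\,v'(p)+o(\rho).
\]
\end{theorem}

\begin{proof}
The support of the law of $F$ is an interval, so $Q$ is continuous and $v'(p)=Q(p)$. The assumption gives $Q(p)>0$ and $\bP(F<Q(p))=p$. The lower bound follows from $v^\rho(p)\ge v(\theta p)$ and $m\sim\sqrt{2/\pi}\,\rho$.

For the upper bound, fix $0<r_1<r_2<Q(p)$ and $K>1$. The martingale $J_t=\bP_t(F>r_1)$ is positive on $[0,T)$. We claim that
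\begin{equation}\label{eq:ratio}
\E_t[(F-r_2)^+]/J_t\longrightarrow0\quad\text{as }t\uparrow T,\quad\text{a.s. on }\{F<r_1\}.
\end{equation}
On this event, let $L>0$ be the distance from $W_T$ to the nonempty closed set $\{f\ge r_2\}$. The open set $\{f>r_1\}$ contains a nearest point of that set. So it contains a ball lying within distance $L-3\delta$ of $W_T$, for some $\delta>0$. For $t$ close to $T$ we have $|W_t-W_T|\le\delta$, and the Gaussian density gives
\[
J_t\ge\exp\Big(-\frac{(L-2\delta)^2+o(1)}{2(T-t)}\Big),\qquad
\E_t[(F-r_2)^+]\le\exp\Big(-\frac{(L-\delta)^2+o(1)}{2(T-t)}\Big).
\]
This proves \eqref{eq:ratio}.

For $K\rho<J_0$, let $\tau=\inf\{t:J_t\le K\rho\}\wedge T$ and $A=\{\tau<T,\ \E_\tau[(F-r_2)^+]\le\rho/K\}$. On $\{F<r_1\}$, we have $\tau<T$ and $J_\tau=K\rho$, and $\tau\uparrow T$ as $\rho\to0$. By \eqref{eq:ratio}, $\liminf_{\rho\to0}\bP(A)\ge\bP(F<r_1)$.

On $\{\tau<T\}$, we have $Q_\tau\ge r_1$ on $(1-K\rho,1)$. Since $1-\rho\le\theta\le1$, \eqref{eq:sandwich} gives
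\[
U_\tau(1)-U_\tau(1-K\rho)\ge v_\tau(1-\rho)-v_\tau(1-K\rho)\ge(K-1)\rho r_1.
\]
By convexity, $U_\tau(1)-U_\tau(1-z)\ge(1-1/K)r_1z$ for $0\le z\le K\rho$. Then \eqref{eq:bc} yields
\[
F_\tau-c_\tau\ge\rho r_1\kappa_K\quad\text{on }\{\tau<T\},\qquad\kappa_K:=(1-1/K)\,\E\big[|\xi|\1_{\{|\xi|\le K\}}\big].
\]
We stop at $\tau$ on $A$ and at $T$ elsewhere. For every $r\ge r_2$, this gives
\[
\Lambda_0^c(r)\ge\E[(r-c_\tau)\1_A]+\E[(r-F)^+\1_{A^c}]\ge\E[(r-F)^+]-\rho/K+\rho r_1\kappa_K\bP(A).
\]
For $r\le r_2$, we have $pr-\Lambda_0^c(r)\le pr-\E[(r-F)^+]\le pr_2-\E[(r_2-F)^+]$. The last quantity does not depend on $\rho$ and is strictly less than $v(p)$. Therefore
\[
\limsup_{\rho\to0}\frac{v^\rho(p)-v(p)}\rho\le\frac1K-r_1\kappa_K\bP(F<r_1).
\]
Letting $K\to\infty$ and then $r_1\uparrow Q(p)$ completes the proof.
\end{proof}

\section{The toy example}\label{sec:toy}

We finally take $F=F^N=1$, so that $v(p)=p$. The bias is then the largest martingale defect,
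\[
B_N(p):=p-V_N(p)=\sup_\alpha\big(p-\E[P_N]\big).
\]
We study it in the consistent regime $\rho_N\to0$, which includes the choice $M=h^{-1/8}$ of \cite{BNP}. The first lemma turns a rule for playing in a layer of width $\ell\rho_N$ below $1$ into a lower bound on the defect.

\begin{lem}\label{lem:layer}
Suppose that $M_N\to\infty$, $\rho_N\to0$ and $\eta_N=\eta\in(0,\infty]$. Let $\ell,\beta>0$. Let $a:(0,\ell]\to(0,1]$ be Borel, with $a(z)\le\eta z$ and $\sup z/a(z)<\infty$. Let $b$ be nondecreasing on $[0,\infty)$ and continuous at $\ell$, with $b(0)=0$ and $b=\beta$ on $[\ell,\infty)$. Suppose that $\chi(z):=z+b(z)$ satisfies
\begin{equation}\label{eq:subharm}
\E\big[\chi\big((z+a(z)\xi)^+\big)\big]\ge\chi(z),\qquad0<z\le\ell.
\end{equation}
Then $\liminf_NB_N(p)/\rho_N\ge\beta p$ for every $p\in(0,1)$.
\end{lem}

\begin{proof}
Write $\rho=\rho_N$ and $z_n=(1-P_n)/\rho$, and fix $0<\eps<\min(p,1/2,\eta\ell)$. Make a \emph{large} step, of size $\rho\,a(z_n)$, if $0<z_n\le\ell$. Make a \emph{small} step, of size $\eps\rho$, if $z_n>\ell$ and $P_n>\eps$. Make no step otherwise. For large $N$ this control is admissible, $z_0>\ell$, and steps are made only when $P_n>\eps$.

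Each large step is absorbed at $1$ with probability at least some $\pi_0>0$, which depends only on $a$. The expected number of large steps is thus at most $1/\pi_0$. The expected number of small steps that land in $\{z\le\ell\}$ is then at most $1+1/\pi_0$.

Let $z'$ be the value of $z_{n+1}$ before projection, so that $\chi(z_{n+1})=\chi((z')^+)-(z'-1/\rho)^+$. The last term is nonzero at most once. By (G1), its conditional mean given that it is nonzero is at most $\rho/\eps$. For a large step we use \eqref{eq:subharm}. For a small step, (G1) gives
\[
\E_{t_n}\big[\chi((z')^+)\big]\ge\chi(z_n)-\kappa(\eps)\,\bP_{t_n}(z'\le\ell),\qquad\kappa(\eps):=\beta-\E\big[b\big((\ell-\eps|\xi|)^+\big)\big],
\]
and $\kappa(\eps)\to0$ as $\eps\to0$. We sum over $n$, using $\chi(z_0)=z_0+\beta$ and $\chi(z_N)\le z_N+\beta\1_{\{P_N<1\}}$:
\[
\frac{p-\E[P_N]}\rho=\E[z_N]-z_0\ge\beta\,\bP(P_N=1)-(1+1/\pi_0)\kappa(\eps)-\rho/\eps.
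\]

It remains to show that $\liminf\bP(P_N=1)\ge p-\eps$. The sum of all increments differs from $P_N-p$ by a single overshoot, whose second moment is at most $\rho^2$ by (G1). Hence $\sum_n\E[a_n^2]\le(1+\rho)^2\le4$. The expected number of small steps is therefore at most $4/(\eps\rho)^2$. On $\{\eps<P_N<1\}$ a step is made at every date, so
\[
\bP(\eps<P_N<1)\le\frac1{\pi_0N}+\frac4{\eps^2M_N^2T}\longrightarrow0.
\]
Since $\E[P_N]\ge\theta(\rho)p\to p$ by Proposition~\ref{prop:apriori}, the claim follows. We conclude by letting $\eps\to0$.
\end{proof}

The matching upper bound for small $\eta$ comes from a discrete local time estimate.

\begin{lem}\label{lem:localtime}
For each $\delta\in(0,1)$ there is $\eta_0>0$ with the following property. If $\eta_N=\eta\le\eta_0$, $u=1/\eta$ and $L:=(1+\delta)^2u\rho_N<1$, then
\[
B_N(p)\le\frac{2(1+\delta)^4}{(1-\delta)(1-L)}\,u^2H(u)\,\rho_N\,p,\qquad p\in(0,1).
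\]
\end{lem}

\begin{proof}
Take a control with $\E[P_N]\le p$, and let $D_n=1-P_n$. Terms with $a_n=0$ are understood to vanish. Since $\Pi(z)\ge z-(z-1)^+$, we have
\begin{equation}\label{eq:overshoot}
p-\E[P_N]\le\sum_n\E\big[a_nH(D_n/a_n)\big].
\end{equation}
For $0<y\le L$, we have $\Pi(z)\wedge y=z^+-(z-y)^+$. By (G3) and Markov's inequality,
\[
\sum_n\E\Big[a_n\Big(H\big(\tfrac{|D_n-y|}{a_n}\big)-H\big(\tfrac{D_n}{a_n}\big)\Big)\Big]=D_0\wedge y-\E[D_N\wedge y]\le y\,\bP(D_N<y)\le\frac{yp}{1-L}.
\]
We integrate against $y^{-1-\delta}\,dy$, which is allowed because $H$ is Lipschitz. This gives
\begin{equation}\label{eq:I}
\sum_n\E[I(D_n,a_n)]\le\frac{pL^{1-\delta}}{(1-\delta)(1-L)},\qquad I(D,a):=\int_0^La\Big(H\big(\tfrac{|D-y|}a\big)-H\big(\tfrac Da\big)\Big)\frac{dy}{y^{1+\delta}}.
\end{equation}
Let $0<a\le\min(\rho_N,\eta D)$ and $x=D/a\ge u$. By \eqref{eq:overshoot} and \eqref{eq:I}, it suffices to prove that, for $u$ large,
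\begin{equation}\label{eq:claim}
aH(x)\le2(1+\delta)^2\,uH(u)\,L^\delta\,I(D,a).
\end{equation}
Set $\ell=u\rho_N$. The integrand of $I$ is nonnegative for $y\le2D$, and is everywhere at least $-aH(x)y^{-1-\delta}$.

Suppose first that $D\le(1+\delta)\ell$. We keep only the ranges $|y-D|\le\delta D$ and $y>2D$, and obtain
\[
I(D,a)\ge\frac{a^2}{((1+\delta)D)^{1+\delta}}\Big(\int_{-\delta x}^{\delta x}H(|z|)\,dz-\frac6\delta\,xH(x)\Big).
\]
By (G2), the bracket tends to $1/2$ as $x\to\infty$. For $u$ large, we thus have $I(D,a)\ge a^2/(2(1+\delta)^2DL^\delta)$. Since $aH(x)=a^2xH(x)/D\le a^2uH(u)/D$, \eqref{eq:claim} follows.

Suppose next that $D>(1+\delta)\ell$. Then $L\le2D$, so the integrand is nonnegative. For $y\in[\ell,(1+\delta)\ell]$, we have $0\le(D-y)/a\le x-u$. Log-concavity gives $H(x-u)\ge H(x)H(0)/H(u)$. Hence
\[
I(D,a)\ge aH(x)\Big(\frac{H(0)}{H(u)}-1\Big)\frac\delta{(1+\delta)^2L^\delta}.
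\]
This implies \eqref{eq:claim} as soon as $2\delta u\,(H(0)-H(u))\ge1$.
\end{proof}

For $\eta\in(0,\infty)$, let $Y=(1+\eta\xi)^+$. The function $\gamma\mapsto\E[Y^\gamma]$ is convex on $(0,1]$. It tends to $\Phi(1/\eta)<1$ at $0$, and equals $1+\eta H(1/\eta)>1$ at $1$. So there is a unique $\gamma=\gamma(\eta)\in(0,1)$ with $\E[Y^\gamma]=1$.

\begin{theorem}[Size of the bias]\label{thm:toy}
Suppose that $M_N\to\infty$, and let $p\in(0,1)$.
\begin{enumerate}
\item \emph{(Fixed bound.)} If $\eta_N=\infty$, then $B_N(p)\le(1-\theta(\rho_N))\,p$ for every $N$, and the ratio of the two sides tends to $1$. In particular, if $M_N\sqrt h\to0$, then
\[
B_N(p)\sim\sqrt{2/\pi}\;p\,M_N\sqrt h.
\]
\item \emph{(Adaptive bound.)} If $\eta_N=\eta\in(0,\infty)$ and $M_N\sqrt h\to0$, then
\[
0<\underline\beta(\eta):=\frac{1-\gamma}{\gamma\eta}\le\liminf_N\frac{B_N(p)}{pM_N\sqrt h}\le\limsup_N\frac{B_N(p)}{pM_N\sqrt h}\le\overline\beta(\eta),
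\]
where $\overline\beta(\eta)\le\sqrt{2/\pi}$ depends only on $\eta$. As $\eta\to0$, both $\underline\beta(\eta)$ and $\overline\beta(\eta)$ are equivalent to $\sqrt{2/\pi}\,e^{-1/(2\eta^2)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The inequality is Proposition~\ref{prop:apriori}. For the ratio, we may pass to a subsequence along which $\rho_N\to\rho\in[0,\infty]$. If $\rho>0$, Theorem~\ref{thm:limit} gives $V_N(p)\to\theta(\rho)p$. If $\rho=0$, we apply Lemma~\ref{lem:layer} with $a\equiv1$, $\beta=H(\ell)/\Phi(-\ell)$ and $b=\beta\1_{(0,\infty)}$. By (G3), condition \eqref{eq:subharm} reads $H(z)\ge\beta\,\Phi(-z)$ for $z\le\ell$, and this holds by (G1). As $\ell\to0$, $\beta$ tends to $\sqrt{2/\pi}$, while $1-\theta(\rho_N)\sim\sqrt{2/\pi}\,\rho_N$.

2. We apply Lemma~\ref{lem:layer} with $\ell=1/\eta$ and $a(z)=\eta z$. Let $\chi(z)=\ell^{1-\gamma}z^\gamma/\gamma$ on $[0,\ell]$, continued beyond $\ell$ by its tangent $z+\underline\beta(\eta)$. By concavity, $\chi(z)\ge\ell^{1-\gamma}z^\gamma/\gamma$ for all $z\ge0$. Thus \eqref{eq:subharm} follows from $\E[Y^\gamma]=1$, and the lower bound is proved.

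Let $\overline\beta(\eta)$ be the supremum of the upper limit over all $p$ and all sequences $M_N$ as in the statement. Proposition~\ref{prop:apriori} gives $\overline\beta(\eta)\le\sqrt{2/\pi}$. Lemma~\ref{lem:localtime} and (G2) give $\overline\beta(\eta)\le(2+o(1))\varphi(1/\eta)$ as $\eta\to0$.

In the other direction, convexity in the exponent gives $\eta H(1/\eta)=\E[Y]-\E[Y^\gamma]\le(1-\gamma)\E[Y\log Y]$. We have $0\le y\log y-y+1\le(y-1)^2$ for $y\ge0$, so dominated convergence yields
\[
\E[Y\log Y]=\E[Y\log Y-Y+1]+\eta H(1/\eta)\sim\eta^2/2.
\]
Hence $\underline\beta(\eta)\ge H(1/\eta)/\E[Y\log Y]\sim2\varphi(1/\eta)=\sqrt{2/\pi}\,e^{-1/(2\eta^2)}$. Since $\underline\beta\le\overline\beta$, the proof is complete.
\end{proof}

\begin{remark}
Take $T=1$, $N=30$, $M=N^{1/8}$ and $p=0.8$, as in \cite[Section~4.2]{BNP}. The lower bound on the value proved there is about $0.001$, and the network trained under the fixed bound returns $0.6934$. Proposition~\ref{prop:apriori} gives $V_N(p)\ge0.654$. Up to Monte Carlo error, that network therefore collects more than $70\%$ of the largest possible defect.
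\end{remark}

\appendix
\section{Proofs of technical lemmas}

\subsection{Proof of Lemma~\ref{lem:reg}}

In a Brownian filtration, a continuous adapted process with square-integrable supremum has a Snell envelope that is a continuous supermartingale; see \cite[Proposition~2.3 and Theorem~5.2]{EKPPQ} with zero driver. We apply this to $(r-c)^+$ for rational $r$. The envelopes are nondecreasing and $1$-Lipschitz in $r$, so they extend to a jointly continuous field $\Lambda=\Lambda^c$.

For $\tau\ge t$, we have $(r-c_\tau)^+\le r-c_\tau+(F_\tau-r)^+$ and $\E_t[c_\tau]\ge c_t$. Therefore
\[
r-c_t\le\Lambda_t(r)\le r-c_t+\E_t[(F-r)^+].
\]
By monotonicity and Doob's inequality, $\delta_k:=\sup_t\E_t[(F-k)^+]\to0$ almost surely as $k\to\infty$. It follows that $U_t^c(1)=c_t$. For $p\le1$ and $r\ge k$, it also follows that
\[
pr-\Lambda_t(r)\le(p-1)k+c_t\le pk-\Lambda_t(k)+\delta_k.
\]
Thus $U^c$ is the uniform limit of the continuous fields $\max_{0\le r\le k}(pr-\Lambda_t(r))$, and so it is continuous. It is convex and nondecreasing in $p$ by definition. It vanishes for $p\le0$, because $\Lambda\ge0$ and $\Lambda(0)=0$. Finally, $0\le U^c(p)\le c$ and $U^c(p)$ is a countable supremum of submartingales, so it is a submartingale. \qed

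\subsection{Proof of Lemma~\ref{lem:dual}}

Call a stopping time \emph{simple} if it takes finitely many values in $(t,T)\cup\{\infty\}$. Let $\mathcal K$ be the closure in $L^1(\cF_t)^2$ of the set of pairs
\[
\big(\bP_t(\tau<\infty),\ \E_t[c_\tau\1_{\{\tau<\infty\}}]+\zeta\big),\qquad\tau\text{ simple},\quad0\le\zeta\in L^1(\cF_t).
\]
It suffices to show that $(p,U_t^c(p))\in\mathcal K$.

We first check that $\mathcal K$ is convex. Let $\tau,\tau'$ be simple, and let $A_s=\{W^1_{t+s}>W^1_t\}$. For small $s>0$, the time equal to $\tau$ on $A_s$ and to $\tau'$ elsewhere is simple. For integrable $X$, we have $\E_t[\1_{A_s}X]=\E_t[\1_{A_s}\E_{t+s}[X]]$, which tends to $\frac12\E_t[X]$ in $L^1$ as $s\to0$. So $\mathcal K$ is stable under midpoints. Being closed, it is convex.

Suppose that $(p,U_t^c(p))\notin\mathcal K$. By the Hahn--Banach theorem, there are $\lambda,\mu\in L^\infty(\cF_t)$ such that
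\begin{equation}\label{eq:sep}
\E\big[\lambda p-\mu U_t^c(p)\big]>\sup_{\tau\text{ simple}}\E\big[(\lambda-\mu c_\tau)\1_{\{\tau<\infty\}}\big].
\end{equation}
Here $\mu\ge0$, because $\zeta\ge0$ is arbitrary. Both sides are continuous in $(\lambda,\mu)$ for the uniform norm. We may therefore assume that $\lambda$ and $\mu$ take finitely many values and that $\mu>0$.

Any stopping time $\tau\in[t,T]$ is the limit of stopping times $\tau_j$ with finitely many values in $(t,T)$: take the first multiple of $2^{-j}$ strictly above $\tau$, capped at $T-2^{-j}$. Replace $\tau_j$ by $\infty$ on $\{\lambda\le\mu c_{\tau_j}\}$. By continuity of $c$, the right-hand side of \eqref{eq:sep} is then at least
\[
\sup_{t\le\tau\le T}\E\big[(\lambda-\mu c_\tau)^+\big]=\E\big[\mu\,\Lambda_t^c(\lambda^+/\mu)\big].
\]
But \eqref{eq:U} gives $\lambda p-\mu U_t^c(p)\le\mu\,\Lambda_t^c(\lambda^+/\mu)$, which contradicts \eqref{eq:sep}. \qed

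\end{document}
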